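# Maximal and Canonical Correlations between Two Intervals for the Sine-β Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\beta>0$ we find the scaling limit of all canonical correlations between the configurations of the Sine$_\beta$ process in two disjoint intervals $LI$ and $LJ$, where $I,J$ are fixed and $L\to\infty$. In particular, the maximal correlation over all square-integrable observables tends to $\max\{1/\cosh\ell,\ e^{-2\ell/\beta}\}$, where $\ell$ is the conformal modulus of the pair $(I,J)$. The same limits hold for two fixed arcs in the circular $\beta$-ensemble. Up to an arbitrarily small error in operator norm, the dependence between $LI$ and $LJ$ is carried, for large $L$, by a fixed finite number of multiplicative functionals.

## 1. Introduction and formulation of the main results

### 1.1. Canonical correlations of point processes

Fix $\beta>0$. The circular $\beta$-ensemble $\mathbb P_N$ is the law of $N$ points on the circle $\mathbb T=\mathbb R/N\mathbb Z$ with density proportional to
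$$\prod_{i<j}\bigl|\sin\bigl(\pi(x_i-x_j)/N\bigr)\bigr|^\beta .$$
As $N\to\infty$, it converges in law, in the vague topology, to a stationary point process of intensity one on $\mathbb R$, the Sine$_\beta$ process [2, 3, 4]. For $\beta=2$ this is the determinantal sine process.

For a closed set $A$, let $L_2(A)$ be the space of complex square-integrable functions of the configuration that depend only on its restriction to $A$. Write $\langle F,G\rangle=\mathbb E F\overline G$. The $n$-th *canonical correlation* $s_n(A,B)$ is the supremum of the smallest singular value of the matrix $(\langle F_i,G_j\rangle)_{i,j\le n}$ over orthonormal systems $F_i\in L_2(A)$ and $G_j\in L_2(B)$. Thus the $s_n$ are the singular numbers of the conditional expectation $L_2(A)\to L_2(B)$. We have $s_1=1$, while $s_2$ is the *maximal correlation*, or $\rho$-mixing coefficient:
$$\rho(A,B)=\sup_{F\in L_2(A),\ G\in L_2(B)}\frac{|\operatorname{Cov}(F,G)|}{\sqrt{\operatorname{Var}F\,\operatorname{Var}G}} .$$

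### 1.2. The limit theorem

Let $I,J$ be disjoint nondegenerate closed arcs of $\mathbb R\cup\{\infty\}$ or of the unit circle. Their *modulus* is the number $\ell>0$ for which the upper half-plane, or the disc, maps conformally onto the rectangle $(0,\ell)\times(0,\pi)$ with $I,J$ going to the vertical sides. For $I=[a,b]$, $J=[c,d]$, $b<c$, it is
$$\ell=\pi\frac{K(1-\lambda)}{K(\lambda)},\qquad \lambda=\frac{(b-a)(d-c)}{(c-a)(d-b)},\qquad K(\lambda)=\int_0^{\pi/2}\frac{dt}{\sqrt{1-\lambda\sin^2t}} .$$

Let $\sigma_1\ge\sigma_2\ge\dots$ be the non-increasing rearrangement, with multiplicities, of the numbers
$$e^{-2k^2\ell/\beta}\prod_{r\ge1}(\cosh r\ell)^{-n_r}.\tag{1}$$
Here $k$ runs over $\mathbb Z$, and $(n_r)$ runs over finitely supported sequences of nonnegative integers.

**Theorem 1.** *Let $\beta>0$ and $n\ge1$.*

1. *Let $I\subset\mathbb R$ be a compact interval. Let $J$, disjoint from $I$, be a compact interval, a closed half-line, or the complement of a bounded open interval. Assume that neither set is a point. Then, for the Sine$_\beta$ process,*
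$$\lim_{L\to\infty}s_n(LI,LJ)=\sigma_n .$$
2. *Let $I,J$ be disjoint nondegenerate closed arcs of the unit circle. Then, for the circular $\beta$-ensemble rescaled to the unit circle, $\lim_{N\to\infty}s_n(I,J)=\sigma_n$.*

**Corollary 1.** *In both cases the maximal correlation converges to*
$$\max\Bigl\{\frac1{\cosh\ell},\ e^{-2\ell/\beta}\Bigr\}.$$

The function $\ell^{-1}\log\cosh\ell$ increases from $0$ to $1$. For $\beta\le2$, and in particular for the sine process, the limit is therefore $1/\cosh\ell$. For $\beta>2$ the second term takes over at a finite value of $\ell$.

For example, if $I=[-1,1]$ and $J=\{|t|\ge R\}$, then $e^{\ell}\sim4R$ as $R\to\infty$. The limit is then asymptotic to $1/(2R)$ for $\beta\le2$ and to $(4R)^{-2/\beta}$ for $\beta>2$. Letting $R\to\infty$ recovers the tail triviality of Sine$_\beta$, proved by Assiotis and Suzuki [8].

### 1.3. Multiplicative functionals

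For a function $g$ equal to $1$ outside a compact set, put $\Psi_g(X)=\prod_{x\in X}g(x)$. Bufetov [1] bounds the correlations of multiplicative functionals of determinantal processes, and obtains quadratic decay for the sine process. The next theorem shows that, at large scales, such functionals account for all correlations.

**Theorem 2.** *In the setting of part 1 of Theorem 1, for every $\varepsilon>0$ there exist $L_0$ and smooth functions $g_1,\dots,g_p$, of modulus one and equal to $1$ outside $I$, with the following property. If $L\ge L_0$ and $F\in L_2(LI)$ is orthogonal to $\Psi_{g_1(\cdot/L)},\dots,\Psi_{g_p(\cdot/L)}$, then*
$$|\langle F,G\rangle|\le\varepsilon\|F\|\,\|G\|\qquad\text{for all }G\in L_2(LJ).$$

The integer $k$ in (1) is the winding number of the symbol $g$. The value $1/\cosh\ell$ is approached by additive functionals. The value $e^{-2\ell/\beta}$ is approached by multiplicative functionals of winding number one, which the Gaussian limit of smooth additive functionals does not see.

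Upper bounds for strong mixing coefficients of determinantal processes, which concern bounded observables, are given in [5]. For general $\beta$, Dumaz and Malvy [6] prove polynomial decay of averaged truncated correlation functions, and the asymptotics of the two-point function is studied in [7]. Theorem 1 is a limit at fixed modulus with no rate in $L$, so it does not contain these estimates or those of [1]. What it provides is the exact constant, uniformly over all observables, including those that depend on microscopic details or on rare events.

A Gaussian analogue of our problem, for fractional Brownian motion, is studied in [9]. The limit field below is the compactified free boson of Haldane's theory [10]. Measurements of such fields on two intervals are considered in the physics literature; see [11, 12].

### 1.4. Outline of the proofs of Theorems 1 and 2

We work with $\mathbb P_N$ along a sequence $L\to\infty$, with $N\ge2L\ge2$, in one of two cases.

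* *Line case:* $N/L\to\infty$. Put $\Gamma=\mathbb R\cup\{\infty\}$ and $\Gamma^\circ=\mathbb R$.
* *Circle case:* $N=2L$. Put $\Gamma=\mathbb R/2\mathbb Z$ and $\Gamma^\circ=(-1,1)$.

Points of $\mathbb T$ are represented in $(-N/2,N/2]$, and $|x|$ is the distance to $0$. For an arc $A\subset\Gamma$, let $LA$ be the set of $x\in\mathbb T$ with $x/L\in A$, and let $A^\circ=\operatorname{int}A\cap\Gamma^\circ$. After a dilation or a rotation, $I\subset(-1,1)$. Constants $C$ never depend on $N$ or $L$.

A *cylinder function* in $L_2(LA)$ is a smooth bounded function of finitely many sums $\sum_jf(x_j/L)$ with $f\in C_c^\infty(A^\circ)$. Cylinder functions are dense in $L_2(LA)$.

A *loop* of winding number $k\in\mathbb Z$ is a smooth real function $\theta$ on $\Gamma^\circ$ equal to $0$ near the left end and to $2\pi k$ near the right end. With $\mathcal J=\mathbb Z\cap(-N/2,N/2]$, define the normalized multiplicative functional
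$$W_L(\theta)=\prod_{x\in X}e^{i\theta(x/L)}\prod_{j\in\mathcal J}e^{-i\theta(j/L)} .$$

**The limit field.** For a real function $f$ on $\Gamma$, let $D(f,f)$ be the Dirichlet integral of its harmonic extension to the upper half-plane or half-cylinder. Let $H$ be the space of functions with finite Dirichlet integral, modulo constants, with inner product
$$(f,g)=D(f,g)/(\pi\beta).$$
By conformal invariance, $H$ is the Sobolev space $H^{1/2}$ of a circle modulo constants. Let $H_A$ consist of the functions constant on $\Gamma\setminus A$. We use three standard properties of $H^{1/2}$: its elements have no jump discontinuities, $C_c^\infty(\Gamma^\circ)$ is dense in $H$, and $C_c^\infty(A^\circ)$ is dense in $H_A$.

Let $\xi$ be the centred Gaussian field on $H$ with $\mathbb E\xi(f)\xi(g)=(f,g)$. Let $U$ be uniform on the unit circle and independent of $\xi$. Fix a loop $\theta_*$ of winding number one, and for a loop $\theta$ of winding number $k$ set
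$$W(\theta)=U^ke^{i\xi(\theta-k\theta_*)} .$$
These variables are total in $\mathscr H=L_2(U,\xi)$. If $k=1$, then $W(\theta)$ is again uniform and independent of $\xi$.

For an arc $A$, choose a loop $\theta_A$ of winding number one whose derivative is supported in a compact subinterval of $A^\circ$. Let $\mathscr H_A$ be the space of square-integrable functions of $W(\theta_A)$ and $\xi|_{H_A}$. It is the closed span of the variables $W(k\theta_A+\varphi)$, where $k\in\mathbb Z$ and $\varphi\in C_c^\infty(A^\circ)$. We call $k\theta_A+\varphi$ a *loop in $A$*; for such loops $W_L\in L_2(LA)$.

**Lemma 1.** *For every loop $\theta$, we have $\mathbb EW_L(\theta)\to\mathbb EW(\theta)$.*

To a finite sum $P=\sum c_iW(\theta_i)$ assign $P_L=\sum c_iW_L(\theta_i)$. By Lemma 1, inner products of such sums converge. As in [16], a bounded sequence $u_L\in L_2(\mathbb P_N)$ is said to *converge weakly* to $u\in\mathscr H$ if $\langle u_L,P_L\rangle\to\langle u,P\rangle$ for all $P$. It *converges strongly* if also $\|u_L\|\to\|u\|$.

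The usual Hilbert space facts hold, with the usual proofs. Weak convergence can be tested on a total set, bounded sequences have weakly convergent subsequences, and the norm is weakly lower semicontinuous. The inner product of a weakly and a strongly convergent sequence converges to that of the limits.

**Lemma 2.** *If $A$ is an arc and $F_L\in L_2(LA)$ converges weakly to $F$, then $F\in\mathscr H_A$.*

The main difficulty is that two weakly null sequences might remain correlated. The next two lemmas exclude this. For a function $b\ge0$ on $\mathbb T$, put
$$\mathcal E_b(u,v)=\mathbb E\sum_jb(x_j)\,\partial_ju\,\overline{\partial_jv},\qquad \mathcal E_b(u)=\mathcal E_b(u,u),\qquad\mathcal E=\mathcal E_1 .$$
Let $\mathcal L\ge0$ be the operator of the form $\mathcal E$ on symmetric functions, so that $-\mathcal L$ generates Dyson's Brownian motion. Set
$$R_t=(1+t\mathcal L)^{-1},\qquad w(x)=L+|x|^2/L .$$

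**Lemma 3.** *There exist $\tau_0,C>0$, depending only on $\beta,I,J$, such that for $0<\tau\le\tau_0$ and all $F\in L_2(LI)$, $G\in L_2(LJ)$ of norm at most one,*
$$|\langle F,G\rangle-\langle R_{\tau L}F,G\rangle|\le C\tau^{1/4},\qquad \mathcal E_w(R_{\tau L}F)\le C/\tau.\tag{2}$$

**Lemma 4.** *If $u_L$ lies in the domain of $\mathcal E$ and $\|u_L\|^2+\mathcal E_w(u_L)$ is bounded, then $u_L$ has a strongly convergent subsequence.*

Lemma 3 says that separated regions are correlated only through states of low energy. A principle of this kind underlies the split property in quantum field theory [17]. Finally, the limit problem can be solved explicitly.

**Lemma 5.** *The singular numbers of the orthogonal projection $\mathscr H_I\to\mathscr H_J$ are the numbers (1).*

Lemmas 1 and 2 are proved in Section 2, and Lemmas 3, 4, 5 in Sections 3, 4, 5. We now derive the theorems from them.

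**Proposition 1.** *Let $F_L\in L_2(LI)$ and $G_L\in L_2(LJ)$ converge weakly to $F$ and $G$. Then $F\in\mathscr H_I$, $G\in\mathscr H_J$, and*
$$\langle F_L,G_L\rangle\to\langle F,G\rangle .$$
*This statement and Lemma 1 also hold with the Sine$_\beta$ process in place of $\mathbb P_N$.*

*Proof.* The inclusions are Lemma 2. Assume that all norms are at most one. It suffices to prove convergence along a subsequence of any given subsequence. By Lemmas 3 and 4 and a diagonal argument, we may assume that $R_{\tau L}F_L$ converges strongly to some $u_\tau$ for every $\tau$ in a sequence tending to zero. Then $\|u_\tau\|\le1$ and
$$\limsup_L|\langle F_L,G_L\rangle-\langle u_\tau,G\rangle|\le C\tau^{1/4}.$$
Since $\mathcal E(W_L(\theta))=L^{-1}\int\theta'^2$, the spectral theorem gives
$$\|P_L-R_{\tau L}P_L\|^2\le\tau L\,\mathcal E(P_L)\le C_P\tau .$$
Hence $|\langle u_\tau-F,P\rangle|^2\le C_P\tau$ for every $P$. So $u_\tau\to F$ weakly in $\mathscr H$ as $\tau\to0$, and the convergence of the inner products follows.

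Now consider Sine$_\beta$. We may assume that $F_L,G_L$ are cylinder functions. These functions and the $W_L(\theta)$ are local, bounded and vaguely continuous. Fix loops $\theta_1,\theta_2,\dots$ for which the $W(\theta_i)$ are total in $\mathscr H$; any given loop may be included. For each $L$, choose $N\ge L^2$ so large that all inner products among $1,F_L,G_L$ and $W_L(\theta_i)$, $i\le L$, change by at most $1/L$ when Sine$_\beta$ is replaced by $\mathbb P_N$. Both assertions then follow from the line case. ∎

*Proof of Theorem 1.* Approximate the first $n$ pairs of singular vectors in Lemma 5 by finite sums built from loops in $I$ and in $J$. By Lemma 1 the corresponding Gram matrices converge, so $\liminf s_n\ge\sigma_n$.

Conversely, take orthonormal systems $F_L^i$, $G_L^i$, $i\le n$, that attain $s_n$ up to $o(1)$. Pass to weak limits $F^i,G^i$ along a subsequence realizing $\limsup s_n$. The maps $c\mapsto\sum c_iF^i$ and $c\mapsto\sum c_iG^i$ are contractions from $\mathbb C^n$ to $\mathscr H_I$ and $\mathscr H_J$. By Lemma 5, the smallest singular value of $(\langle F^i,G^j\rangle)$ is at most $\sigma_n$. By Proposition 1, this matrix is the limit of $(\langle F_L^i,G_L^j\rangle)$. ∎

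*Proof of Theorem 2.* Choose loops $\theta_1,\theta_2,\dots$ in $I$ for which the $W(\theta_i)$ are total in $\mathscr H_I$, and set $g_i=e^{i\theta_i}$. If the assertion fails for every $p$, there are $L_p\to\infty$ and unit vectors $F_p\in L_2(L_pI)$, $G_p\in L_2(L_pJ)$ such that $|\langle F_p,G_p\rangle|>\varepsilon$ and $F_p\perp W_{L_p}(\theta_i)$ for $i\le p$. Every weak limit point of $F_p$ lies in $\mathscr H_I$ and is orthogonal to all $W(\theta_i)$, so it is zero. This contradicts Proposition 1. ∎

## 2. Proofs of Lemmas 1 and 2

### 2.1. A weighted bound for the Stieltjes transform

Set $\alpha=\pi/N$ and
$$q(x)=\alpha\cot\alpha x=\lim_{M\to\infty}\sum_{|n|\le M}\frac1{x+nN}.$$
For $\psi\in C^1(\mathbb T)$, put
$$\partial_\psi=\sum_j\psi(x_j)\partial_j,\qquad \operatorname{div}\psi=\sum_j\psi'(x_j)+\beta\sum_{i<j}q(x_i-x_j)\bigl(\psi(x_i)-\psi(x_j)\bigr).$$
Adding a constant to $\psi$ does not change $\operatorname{div}\psi$. For every $\beta>0$ the density of $\mathbb P_N$ belongs to $W^{1,1}(\mathbb T^N)$. Hence every Lipschitz function $f$ on $\mathbb T^N$ satisfies
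$$\mathbb E\,[\partial_\psi f+f\operatorname{div}\psi]=0.\tag{3}$$

Let $\eta=\operatorname{Im}z>0$, and set
$$m=m(z)=\sum_jq(x_j-z),\qquad \psi(x)=q(x-z)-i\alpha .$$
The function $\psi$ has mean zero on $\mathbb T$, so $\mathbb Em=i\pi$. We have $\operatorname{Im}q(x-z)>0$ and $-q'=q^2+\alpha^2=\alpha^2/\sin^2(\alpha\,\cdot)$. Together with the series for $q$, this gives
$$|\psi|^2\le|\psi'|\le\eta^{-2},\qquad \sum_j|\psi'(x_j)|\le\eta^{-1}\operatorname{Im}m.\tag{4}$$
With $q_j=q(x_j-z)$, the addition formula for the cotangent reads $q(x_i-x_j)(q_i-q_j)=-(q_iq_j+\alpha^2)$. Therefore
$$\operatorname{div}\psi=-\tfrac\beta2(m^2+\pi^2)-\bigl(1-\tfrac\beta2\bigr)m'(z).\tag{5}$$

Loop equations such as (5) are a known source of moment bounds for $m$; see [18]. We need a bound that holds against an arbitrary weight.

**Proposition 2.** *Let $d=|m(z)-i\pi|$. For every real Lipschitz function $f$ on $\mathbb T^N$,*
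$$\|fd\|^2\le C_\beta\bigl(\eta^{-2}\|f\|^2+\eta^{-1}\mathcal E(f)\bigr).\tag{6}$$
*In particular, $\mathbb Ed^4\le C\eta^{-4}$.*

*Proof.* Put $\chi=\overline{(m-i\pi)}/(m+i\pi)$, so that $\chi\,(m^2+\pi^2)=d^2$. Since $\operatorname{Im}m>0$,
$$|\chi|\le1,\qquad|\chi|\operatorname{Im}m\le d,\qquad|\chi|^2\operatorname{Im}m\le d^2,\qquad|\partial_j\chi|\le\frac{2|\psi'(x_j)|}{|m+i\pi|}.$$
By (4), it follows that
$$|\chi m'|\le d/\eta,\qquad|\chi\,\partial_\psi f|\le d\,|\nabla f|\,\eta^{-1/2},\qquad|\partial_\psi\chi|\le2\eta^{-2}.$$
Applying (3) to $f^2\chi$ and using (5), we get
$$\tfrac\beta2\|fd\|^2\le\bigl|1-\tfrac\beta2\bigr|\eta^{-1}\|f\|\,\|fd\|+2\eta^{-1/2}\mathcal E(f)^{1/2}\|fd\|+2\eta^{-2}\|f\|^2 .$$
This implies (6). For the last assertion, take first $f=1$ and then $f=d$, and note that $\mathcal E(d)\le\mathbb E\sum_j|\psi'(x_j)|^2\le\pi\eta^{-3}$. ∎

### 2.2. Proof of Lemma 1

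For winding number zero, Lemma 1 is a form of the central limit theorem for additive functionals [13, 14, 15]. We give the standard argument by integration by parts, because its intermediate steps are needed later.

Put $r_z^N(t)=L\bigl(q(Lt-Lz)-i\alpha\bigr)$. This function converges to $r_z(t)$, which equals $(t-z)^{-1}$ in the line case and $\frac\pi2\bigl(\cot\frac{\pi(t-z)}2-i\bigr)$ in the circle case. Let
$$M(z)=\sum_jr_z^N(x_j/L)=L\bigl(m(Lz)-i\pi\bigr).$$
By Proposition 2 and Cauchy's formula, $\|M(z)^2\|+\|M'(z)\|\le C(\operatorname{Im}z)^{-2}$. Equation (5) becomes
$$\operatorname{div}r_z^N(\cdot/L)=-i\pi\beta M-L^{-1}\Bigl(\tfrac\beta2M^2+\bigl(1-\tfrac\beta2\bigr)M'\Bigr).$$

Let $\nu$ be a complex measure of bounded support in the upper half-plane with $\int(\operatorname{Im}z)^{-2}d|\nu|<\infty$. Set
$$f_\nu^N=\operatorname{Re}\int r_z^N\,d\nu,\qquad f_\nu=\operatorname{Re}\int r_z\,d\nu,\qquad S_\nu=\sum_jf^N_\nu(x_j/L).$$
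Then $S_\nu$ is bounded in $L_2$, and
$$\bigl\|\operatorname{div}f^N_{i\nu}(\cdot/L)-\pi\beta S_\nu\bigr\|=O(1/L).\tag{7}$$
The function $f_\nu+if_{i\nu}$ extends holomorphically to the upper half-plane or half-cylinder, is $C^1$ up to the boundary, and is regular at infinity. For $\theta\in C_c^\infty(\Gamma^\circ)$ and for $\theta=f_\nu$, Green's formula and the Cauchy–Riemann equations give
$$\pi\beta\,(f_\nu,\theta)=-\int f_{i\nu}\,\theta'\,dt.\tag{8}$$

For real $\varphi\in C_c^\infty(\Gamma^\circ)$, let $\widetilde\varphi(x+iy)$ be the product of $\varphi(x)+iy\varphi'(x)-y^2\varphi''(x)/2$ and a smooth even cutoff in $y$. The measure $\nu_\varphi=\frac2\pi\bar\partial\widetilde\varphi\,dx\,dy$ on $\{y>0\}$ is of the above type. By the Cauchy–Pompeiu formula and periodization, $f^N_{\nu_\varphi}$ and $f_{\nu_\varphi}$ differ from $\varphi$ by constants. Consequently
$$S(\varphi):=S_{\nu_\varphi}=\sum_j\varphi(x_j/L)-L\int\varphi$$
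is bounded in $L_2$, and
$$L^{-1}\sum_j\varphi(x_j/L)\to\int\varphi\quad\text{in }L_2.\tag{9}$$
Since the intensity is one, (9) extends, as convergence in $L_1$, to any sequence of test functions converging in $L_1(\Gamma^\circ)$.

Take $\psi=f^N_{i\nu}(\cdot/L)$. On $|t|\le N/2L$, the functions $f^N_{i\nu}\cdot(f^N_\nu)'$ are bounded by $C/(1+t^2)$ and converge pointwise. By (8) and the extension of (9),
$$\partial_\psi S_\nu\to-\pi\beta(f_\nu,f_\nu)\quad\text{in }L_1 .$$
Apply (3) to $S_\nu$ and to $e^{isS_\nu}$, and use (7). We obtain
$$\mathbb ES_\nu^2\to(f_\nu,f_\nu),\qquad \frac d{ds}\mathbb Ee^{isS_\nu}=-s\,(f_\nu,f_\nu)\,\mathbb Ee^{isS_\nu}+o(1),$$
locally uniformly in $s$. Thus $S_\nu$ converges in law to $\xi(f_\nu)$. As $W_L(\varphi)=e^{iS(\varphi)+o(1)}$, this proves the lemma for winding number zero.

If $\theta$ has winding number $k\ne0$, apply (3) with $\psi=1$ and $f=W_L(\theta)$. By (9) with $\varphi=\theta'$, we get $2\pi k\,\mathbb EW_L(\theta)\to0$. This agrees with $\mathbb EW(\theta)=0$. ∎

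**Remark 1.** Let $\theta$ have winding number one. By Lemma 1, the vector $V_L=(W_L(\theta),S(\varphi_1),\dots,S(\varphi_p))$ converges in law to $V=(W(\theta),\xi(\varphi_1),\dots,\xi(\varphi_p))$. If $\Phi$ is bounded and continuous almost everywhere for the law of $V$, then $\Phi(V_L)\to\Phi(V)$ strongly. To see this, approximate $\Phi$ in $L_2$ of that law by linear combinations of characters.

Truncation and the convergence of second moments then show that $S(\varphi)\to\xi(\varphi)$ strongly. Since $\|S_\nu-S(\varphi)\|\to\|f_\nu-\varphi\|_H$, also $S_\nu\to\xi(f_\nu)$ strongly.

### 2.3. Proof of Lemma 2

We may assume that the $F_L$ are cylinder functions. Take a real $\varphi\in C_c^\infty(\Gamma^\circ\setminus A)$, and put $\psi=\varphi(\cdot/L)$, $\nu=-i\nu_\varphi$ and $g=f_\nu$. Then $\partial_\psi F_L=0$. By (7) and Remark 1, $\operatorname{div}\psi\to\pi\beta\,\xi(g)$ strongly. By (8) and density,
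$$\pi\beta\,(g,f)=\int\varphi'f\,dt\qquad\text{for all }f\in H.$$

Expand $F=\sum_kW(\theta_A)^kF_k(\xi)$. Apply (3) to $F_LW_L(\theta-k\theta_A)$ with $\theta\in C_c^\infty(\Gamma^\circ)$. Multiplication by a functional $W_L$ preserves strong convergence, and $\varphi\theta_A'=0$. Using (9), we obtain in the limit
$$\mathbb E\bigl[F_k\,e^{i\xi(\theta)}\bigl(\xi(g)-i(g,\theta)\bigr)\bigr]=0 .$$
By continuity this holds for all $\theta\in H$. It says that the function
$$T(\theta)=e^{(\theta,\theta)/2}\,\mathbb E\bigl[F_ke^{i\xi(\theta)}\bigr]$$
has zero derivative in the direction $g$.

A function is orthogonal to all such $g$ exactly when it is constant on each component of $\Gamma^\circ\setminus A$. Since jumps are excluded, this means that it belongs to $H_A$. Hence $T(\theta)=T(\Pi\theta)$, where $\Pi$ is the orthogonal projection onto $H_A$. But $T(\Pi\theta)$ is the same transform of the conditional expectation of $F_k$ given $\xi|_{H_A}$. The exponentials are total, so $F_k$ equals this conditional expectation, and $F\in\mathscr H_A$. ∎

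## 3. Estimating the gradient of the resolvent and proof of Lemma 3

### 3.1. A localized Bochner inequality

On smooth functions,
$$\mathcal Lu=-\sum_j\partial_j^2u-\beta\sum_{i<j}q(x_i-x_j)(\partial_iu-\partial_ju).$$
As in (3), the identity $\mathbb E[f\mathcal Lu]=\mathcal E(f,u)$ holds for real smooth $u$ and Lipschitz $f$, symmetric or not. The operator $\mathcal L$ preserves the finite-dimensional space $\mathscr P_n$ of symmetric trigonometric polynomials of degree at most $n$ in each variable. These spaces therefore reduce $\mathcal L$, and their union is a core.

Let $u\in\mathscr P_n$ be real and let $\gamma$ be a real Lipschitz function on $\mathbb T$. Write
$$u_j=\partial_ju,\qquad\gamma_j=\gamma(x_j),\qquad c_{ij}=-\beta q'(x_i-x_j).$$
Thus $\beta|x_i-x_j|^{-2}\le c_{ij}\le C|x_i-x_j|^{-2}$. We have
$$\partial_j\mathcal Lu=\mathcal Lu_j+\sum_{i\ne j}c_{ij}(u_j-u_i).$$
All terms are integrable for every $\beta>0$, because $u_j-u_i$ vanishes when $x_i=x_j$.

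Multiply by $\gamma_j^2u_j$, sum over $j$ and take expectations. We use the identities behind the IMS localization formula:
$$\nabla(\gamma_j^2u_j)\cdot\nabla u_j=|\nabla(\gamma_ju_j)|^2-\gamma'(x_j)^2u_j^2,$$
$$(\gamma_i^2u_i-\gamma_j^2u_j)(u_i-u_j)=(\gamma_iu_i-\gamma_ju_j)^2-(\gamma_i-\gamma_j)^2u_iu_j .$$
They give
$$\mathcal E_{\gamma^2}(\mathcal Lu,u)\ge Y-\mathbb E\mathcal R,\tag{10}$$
where
$$Y=\sum_j\mathcal E(\gamma_ju_j),\qquad \mathcal R=\sum_j\gamma'(x_j)^2u_j^2+\sum_{i<j}c_{ij}(\gamma_i-\gamma_j)^2|u_iu_j| .$$
For $\gamma=1$ this reads $\sum_j\mathcal E(u_j)\le\|\mathcal Lu\|^2$.

Choose $c\in(0,1]$, depending only on $I,J$, with $\operatorname{dist}(LI,LJ)\ge cL$. Define
$$\gamma^I=\operatorname{dist}(\cdot,LI),\qquad\gamma^J=(cL-\gamma^I)_+ .$$
These functions are $1$-Lipschitz and vanish on $LI$ and $LJ$ respectively. Moreover, $\gamma^I+\gamma^J\ge cL$. Put
$$\kappa=\operatorname{Im}m(iL)\ge\sum_j\frac L{L^2+|x_j|^2},\qquad f=\Bigl(\sum_j(L^2+\gamma_j^2)u_j^2\Bigr)^{1/2}.$$
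We claim that, for both choices of $\gamma$,
$$\mathcal R\le CL^{-1}\kappa f^2.\tag{11}$$

For $\gamma=\gamma^I$ we have $\mathcal R\le C(\sum|u_j|)^2$. Then (11) follows from the Cauchy–Schwarz inequality and the bound $|x|\le L+\gamma^I(x)$.

The function $\gamma^J$ is bounded by $L$ and supported in $\{|x|\le2L\}$. Its difference quotient at $x,x'$ is therefore at most $Cp(x)p(x')$, where $p(x)=L/(L+|x|)$. Hence
$$\mathcal R\le C\Bigl(\sum p(x_j)^2|u_j|\Bigr)^2\le CL\kappa\sum u_j^2,$$
which again gives (11).

### 3.2. Proof of Lemma 3

By density and linearity, we may take $F,G$ to be real cylinder functions. We first show that, for $t=\tau L$ and $\tau\le\tau_0$,
$$\mathcal E_{(\gamma^I)^2}(R_tF)\le CL\tau^{-1/2},\qquad\mathcal E_{(\gamma^J)^2}(R_tG)\le CL\tau^{-1/2}.\tag{12}$$
The two proofs are identical, so consider $F$ and $\gamma=\gamma^I$. Locality enters only through the equality $\mathcal E_{\gamma^2}(F)=0$.

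Let $F_n$ be the orthogonal projection of $F$ onto $\mathscr P_n$, and let $u=R_tF_n$. Then $F_n\to F$ in the form norm, and the spectral theorem gives $\mathcal E(u)\le1/t$ and $\|\mathcal Lu\|\le1/t$. Since $u+t\mathcal Lu=F_n$,
$$\mathcal E_{\gamma^2}(u)+t\,\mathcal E_{\gamma^2}(\mathcal Lu,u)=\mathcal E_{\gamma^2}(F_n,u)=o(1),$$
where $o(1)$ refers to $n\to\infty$ with everything else fixed. Set $Z=\mathcal E_{\gamma^2}(u)+tY$. By (10) and (11),
$$Z\le C\tau\,\mathbb E[\kappa f^2]+o(1).$$

The function $f$ is the Euclidean norm of the vector $(Lu_j,\gamma_ju_j)_j$. Therefore
$$\|f\|^2\le Z+L^2/t,\qquad\mathcal E(f)\le Y+L^2\|\mathcal Lu\|^2\le(Z+L^2/t)/t .$$
Apply (6) at $z=iL$, noting that $\kappa\le\pi+d$. For $\tau\le1\le L$ this yields
$$\mathbb E[\kappa f^2]\le C\|f\|^2+CL^{-1/2}\|f\|\,\mathcal E(f)^{1/2}\le C\tau^{-1/2}(Z+L/\tau).$$
Thus $Z\le C\tau^{1/2}(Z+L/\tau)+o(1)$. Choose $\tau_0$ with $C\tau_0^{1/2}\le1/2$ and let $n\to\infty$. This proves (12).

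Since $w\le C(L+(\gamma^I)^2/L)$, the second inequality in (2) follows from (12) and $\mathcal E(R_tF)\le1/t$.

For the first inequality, put $u=R_tF$ and $v=R_tG$. From $\gamma^I+\gamma^J\ge cL$ and (12),
$$|\mathcal E(u,v)|\le\frac{\mathcal E_{(\gamma^I)^2}(u)^{1/2}\,\mathcal E(v)^{1/2}+\mathcal E(u)^{1/2}\,\mathcal E_{(\gamma^J)^2}(v)^{1/2}}{cL}\le\frac CL\Bigl(\frac tL\Bigr)^{-3/4}.$$
As $\frac d{dt}R_t=-\mathcal LR_t^2$, we conclude that
$$|\langle F,G\rangle-\langle R_{\tau L}F,G\rangle|\le\int_0^{\tau L}|\mathcal E(R_tF,R_tG)|\,dt\le C\tau^{1/4}.\qquad∎$$

## 4. Compactness and proof of Lemma 4

We may assume that $u=u_L$ is real and smooth, with $\|u\|^2+\mathcal E_w(u)\le1$. We shall show that $u$ is close to a function of finitely many averages of the particle positions. The use of convexity together with block averages follows an idea of Bourgade, Erdős and Yau [20].

### 4.1. The counting function

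Regard the configuration $X$ as an $N$-periodic subset of $\mathbb R$. Put $h(x)=\#(X\cap(0,x])-x$ for $x\ge0$, and $h(x)=-\#(X\cap(x,0])-x$ for $x<0$. Set
$$\mathfrak d=\sup_{x\in\mathbb R}\frac{|h(x)|}{L+|x|},$$
where $|x|$ is now the ordinary absolute value. We claim that
$$\mathbb P(\mathfrak d>L^{-3/5})\to0,\qquad\mathbb E[u^2;\ \mathfrak d>\delta]\to0\quad\text{for every fixed }\delta>0.\tag{13}$$

Najnudel and Virág [19, Theorem 1] prove that the number of points of $\mathbb P_N$ in an arc of length $s$ has variance at most $C_\beta\log(2+s)$. Let $\delta=L^{-3/5}$. For each $r\ge0$, apply Chebyshev's inequality to $h$, at level $\delta2^rL/8$, on a grid of mesh $\delta2^rL/8$ covering $[-2^rL,2^rL]$. Since $h(x)+x$ is monotone,
$$\mathbb P(\mathfrak d>\delta)\le C\sum_{r\ge0}\frac{\log(2+2^rL)}{\delta\,(\delta2^rL)^2}=O(L^{-1/5}\log L).$$

For the second claim, consider
$$\mathcal V=\int_L^\infty|m(i\eta)-i\pi|^2\,\frac{d\eta}\eta .$$
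By (6), $\mathbb E[u^2\mathcal V]\le C/L$. It remains to show that $\mathfrak d>\delta$ implies $\mathcal V\ge c(\delta)>0$, for all $N,L$ and all configurations.

Suppose otherwise. Then there is a sequence of configurations with $\mathcal V\to0$, and of points $x$ with $|h(x)|>\delta s$, where $s=L+|x|$. The functions $z\mapsto m(sz)$ map the upper half-plane into itself and converge to $i\pi$ in $L_2$ on the segment $[i,2i]$. By normality, they converge to $i\pi$ locally uniformly. Their representing measures $s^{-1}\sum_{x'\in X}\delta_{x'/s}$ therefore converge vaguely to Lebesgue measure. Since $|x|/s\le1$, this forces $h(x)/s\to0$, a contradiction. This proves (13).

### 4.2. Convex coordinates

Call $\varphi\in C_c^\infty(\Gamma^\circ)$ a *bump* if $\varphi\ge0$ and $\int\varphi=1$. For a bump $\varphi_a$ and $v\in\mathbb R^{\mathcal J}$, put
$$\zeta_a(v)=L^{-1}\sum_{j\in\mathcal J}\varphi_a(j/L)v_j .$$
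Fix a bump $\varphi_0$ supported in $(-1,1)$. Enumerate $X$ increasingly, so that $x_{j+N}=x_j+N$, and put $y_j=x_j-j$. Exactly one such enumeration satisfies
$$\sum_j\varphi_0(j/L)(x_{j-1}-j)<0\le\sum_j\varphi_0(j/L)(x_j-j),\tag{14}$$
and we use this one. In the coordinates $(y_j)_{j\in\mathcal J}$, the measure $\mathbb P_N$ lives on a convex polytope. Its density is $e^{-E}$, where the Hessian of $E$ is the quadratic form
$$Q(v)=\sum_{i<j}c_{ij}(v_i-v_j)^2 .$$

For $\delta\le1/2$, let $\Omega_\delta$ be the convex subset of the polytope on which $|y_j|\le\delta(L+|j|)$ for all $j\in\mathcal J$. On $\Omega_\delta$ we have $w(j)\le Cw(x_j)$. Also, by (14) and summation by parts,
$$0\le\zeta_0(y)\le L^{-1}\sum_j\varphi_0(j/L)(1+y_j-y_{j-1})\le1+C(\delta+1/L).\tag{15}$$

If $\delta\ge1/L$ is small enough, then $\mathfrak d\le\delta$ implies $y\in\Omega_{C\delta}$. Indeed, the enumeration with $x'_0\le0<x'_1$ has $x'_j-j=-h(x'_j)$, so $|x_j'-j|\le2\delta(L+|j|)$. After a shift of the labels by $s$, the value of $\zeta_0$ is $s+O(\delta(L+|s|))$. The shift required by (14) is therefore $O(\delta L)$. In view of (13), for every fixed $\delta$,
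$$\mathbb P(\Omega_\delta)\to1,\qquad\mathbb E[u^2;\ \Omega_\delta^c]\to0.\tag{16}$$

**Proposition 3.** *For fixed bumps $\varphi_1,\dots,\varphi_p$, the vector $\zeta=(\zeta_0(y),\dots,\zeta_p(y))$ is tight. For every cube $\square$ with sides parallel to the axes, the indicator of $\{\zeta\in\square\}$ converges strongly.*

*Proof.* Let $\theta_a$ be the loop with $\theta_a'=2\pi\varphi_a$, extended to $\mathbb R$ by constants. By (13), with probability tending to one, $|y_j|\le CL^{-3/5}(L+|j|)$ for all $j$. On this event, Taylor's formula gives
$$\sum_{j\in\mathcal J}\bigl(\theta_a(x_j/L)-\theta_a(j/L)\bigr)=2\pi\zeta_a(y)+O(L^{-1/5}),$$
because only labels $|j|\le CL$ contribute. Hence, with errors tending to zero in probability,
$$W_L(\theta_0)=e^{2\pi i\zeta_0}+o(1),\qquad S(\theta_a-\theta_0)=2\pi(\zeta_a-\zeta_0)+o(1).$$
By (15), $0\le\zeta_0\le1+o(1)$. Since $W_L(\theta_0)$ is asymptotically uniform, $2\pi\zeta_0=\arg W_L(\theta_0)+o(1)$, with the argument taken in $[0,2\pi)$.

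Thus $\zeta$ is, up to $o(1)$, an almost everywhere continuous function of a vector $V_L$ as in Remark 1. Each coordinate of its limit is a uniform variable plus an independent Gaussian one, so the boundary of $\square$ has limiting probability zero. The proposition now follows from Remark 1. ∎

### 4.3. Lower bounds for the Hessian

**Proposition 4.** *For large $L$, on $\Omega_{1/2}$ we have*
$$\sum_jv_j^2/w(j)\le C\bigl(Q(v)+\zeta_0(v)^2\bigr).\tag{17}$$
*For every $\varepsilon>0$ there exist $\delta\in(0,1/2]$ and bumps $\varphi_1,\dots,\varphi_p$ such that, for large $L$, on $\Omega_\delta$ we have*
$$\sum_jv_j^2/w(j)\le\varepsilon\Bigl(Q(v)+\sum_{a=0}^p\zeta_a(v)^2\Bigr).\tag{18}$$

*Proof.* For a block $B$ of consecutive labels, write $[v]_B$ for the average of $v$ over $B$. Let $Q_B$ be the part of $Q$ with both labels in $B$. If the particles of $B$ lie in an interval of length $C|B|$, then $c_{ij}\ge\beta(C|B|)^{-2}$ for $i,j\in B$, and so
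$$\bigl[(v-[v]_B)^2\bigr]_B=|B|^{-2}\sum_{i<j,\ i,j\in B}(v_i-v_j)^2\le CQ_B(v).\tag{19}$$
Suppose, in addition, that $\varphi_a(j/L)$ vanishes for $j\notin B$ and that $\varphi_a\le CL/|B|$. Since $\zeta_a(1)\to1$, (19) gives
$$[v^2]_B\le C\bigl(Q_B(v)+\zeta_a(v)^2\bigr).\tag{20}$$

Let $B_r=\{j\in\mathcal J:|j|\le2^rL\}$ for $r\ge0$, and $B_{-1}=\varnothing$. On $\Omega_{1/2}$, estimate (19) applies to every $B_r$, and (20) applies to $B_0$ and $\varphi_0$. As $|B_{r+1}|\le3|B_r|$, consecutive averages $[v]_{B_r}$ differ by at most $CQ(v)^{1/2}$. Hence $[v^2]_{B_r}\le C(r+1)^2(Q(v)+\zeta_0(v)^2)$, and
$$\sum_{j\in B_r\setminus B_{r-1}}v_j^2/w(j)\le C2^{-r}(r+1)^2\bigl(Q(v)+\zeta_0(v)^2\bigr).$$
Summing over $r$ proves (17).

For (18), choose $r_0$ so that the labels outside $B_{r_0}$ contribute at most $\frac\varepsilon2(Q(v)+\zeta_0(v)^2)$. Partition $\Gamma^\circ\cap[-2^{r_0},2^{r_0}]$ into intervals of equal length $l\le1$, and choose a bump $\varphi_a\le2/l$ inside each of them. This partitions $B_{r_0}$ into blocks of $lL+O(1)$ labels.

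Take $\delta=2^{-r_0-1}l$. On $\Omega_\delta$, the particles of each block lie in an interval of length $3lL$. So (20) holds with a constant independent of $l$ and $r_0$. As $w\ge L$, summing over the blocks gives
$$\sum_{j\in B_{r_0}}v_j^2/w(j)\le Cl\Bigl(Q(v)+\sum_{a=1}^p\zeta_a(v)^2\Bigr).$$
It remains to take $Cl\le\varepsilon/2$. ∎

### 4.4. Proof of Lemma 4

We use the Bakry–Émery criterion on convex sets (see [21]) together with the Holley–Stroock perturbation lemma [22], in the following form. Let $\mu$ be a probability measure proportional to $e^{-E}dy$ on an open convex set. Suppose that $E_1$ is smooth and bounded, and that the Hessian of $E+E_1$ is at least $b^{-1}\sum v_j^2/w(j)$. Then
$$\max\Bigl\{\operatorname{Var}_\mu u,\ \tfrac12\operatorname{Ent}_\mu u^2\Bigr\}\le b\,e^{\sup E_1-\inf E_1}\int\sum_jw(j)(\partial_ju)^2\,d\mu.\tag{21}$$

First apply (21) on $\Omega_{1/2}$ with $E_1=\zeta_0^2/2$, using (15) and (17). It shows that $\mathbb E[u^2\log_+u^2;\ \Omega_{1/2}]$ is bounded. Let $\hat u$ be the truncation of $u$ at the levels $\pm T$. Then $\mathcal E_w(\hat u)\le1$ and, by (16),
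$$\limsup_L\|u-\hat u\|^2\le C/\log T .$$

Next fix $\varepsilon>0$, and take $\delta$ and the bumps from (18). Partition $\mathbb R^{p+1}$ into cubes $\square$ of diameter one, with centres $z_\square$. Apply (21) to $\hat u$ on each convex set $\Omega_\delta\cap\{\zeta\in\square\}$ of positive measure, with $E_1=|\zeta-z_\square|^2/2$. Let $a_\square\in[-T,T]$ be the mean of $\hat u$ on this set, and put $a_\square=0$ if the set is null. Summing over the cubes, we obtain
$$\mathbb E\Bigl[\Bigl(\hat u-\sum_\square a_\square\mathbf 1_{\{\zeta\in\square\}}\Bigr)^2;\ \Omega_\delta\Bigr]\le C\varepsilon .$$
By (16) and the tightness of $\zeta$, we may remove the restriction to $\Omega_\delta$ and keep only a fixed finite set of cubes, at an additional cost of $\varepsilon$ for large $L$. Along a subsequence the remaining coefficients converge. By Proposition 3, the finite sum then converges strongly.

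Thus, for every $\varepsilon'>0$, every subsequence of $u_L$ has a further subsequence lying within $\varepsilon'$ of a strongly convergent sequence. Start from a subsequence along which $u_L$ converges weakly to some $u_\infty$ and $\|u_L\|$ converges. We get $\lim\|u_L\|\le\|u_\infty\|+2\varepsilon'$ for every $\varepsilon'$, so the convergence is strong. ∎

## 5. Canonical correlations of the limit field and proof of Lemma 5

Transfer $H$ to the rectangle $\{0<x<\ell,\ 0<y<\pi\}$, with $I$ at $x=0$ and $J$ at $x=\ell$. Expansion in $\sin ry$ shows that the functions
$$a_r=\frac{\sinh r(\ell-x)}{\sinh r\ell}\sin ry,\qquad b_r=-\frac{\sinh rx}{\sinh r\ell}\sin ry,\qquad r\ge1,$$
form orthogonal bases of $H_I$ and $H_J$ respectively. Their joint closed span consists of the elements of $H$ that vanish on both horizontal sides. Functions with different indices are orthogonal, and Green's formula gives
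$$D(a_r,a_r)=D(b_r,b_r)=\frac{\pi r}2\coth r\ell,\qquad D(a_r,b_r)=\frac{\pi r}{2\sinh r\ell}.$$
Put $A_r=\xi(a_r)/\|a_r\|_H$ and $B_r=\xi(b_r)/\|b_r\|_H$. The pairs $(A_r,B_r)$ are independent, and $\mathbb EA_rB_r=1/\cosh r\ell$. In particular, the angle between $H_I$ and $H_J$ is positive, so $H_I+H_J$ is closed.

The function $\theta_I-\theta_J$ is constant on each horizontal side, and the two constants differ by $2\pi$. Modulo constants, we can therefore write
$$\theta_I-\theta_J=\pm2y+f_I-f_J,\qquad f_I\in H_I,\quad f_J\in H_J .$$
The function $2y$ has zero normal derivative on the vertical sides, so it is orthogonal to $H_I+H_J$. Its squared norm is $4\pi\ell/(\pi\beta)=4\ell/\beta$.

Set
$$U_I=W(\theta_I)e^{-i\xi(f_I)},\qquad U_J=W(\theta_J)e^{-i\xi(f_J)} .$$
Each of these variables is uniform on the unit circle and independent of $\xi$, and $U_I=U_Je^{\pm i\xi(2y)}$. Let $\mathrm h_n$ be the orthonormal Hermite polynomials. The variables
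$$U_I^k\prod_r\mathrm h_{n_r}(A_r)\qquad\text{and}\qquad U_J^k\prod_r\mathrm h_{n_r}(B_r)$$
form orthonormal bases of $\mathscr H_I$ and $\mathscr H_J$. By Mehler's formula,
$$\mathbb E\,\mathrm h_n(A_r)\mathrm h_{n'}(B_r)=\delta_{nn'}(\cosh r\ell)^{-n}.$$
The variable $\xi(2y)$ is independent of all the pairs $(A_r,B_r)$, and $\mathbb Ee^{ik\xi(2y)}=e^{-2k^2\ell/\beta}$. The matrix of inner products between the two bases is thus diagonal, with entries (1). This proves Lemma 5 and completes the proofs of Theorems 1 and 2. ∎

**Question.** Does Lemma 2, and with it an analogue of Theorem 1, extend to finite unions of intervals, with one winding number for each component?
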